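\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\ps}{p^\star}
\newcommand{\ph}{\widehat p}
\newcommand{\kl}{\mathrm{kl}}

\title{Maximum Weighted Loss Discrepancy via a Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum weighted loss discrepancy (MWLD) is a supremum over all groups in a population, yet Khani, Raghunathan and Liang showed that it can be estimated from data.
When a group of mass $a$ has weight $a^k$, the plug-in estimator takes $O(n\log n)$ time, and $O(\epsilon^{-2-2/k}\log(1/\delta))$ samples make it $\epsilon$-accurate with probability $1-\delta$.
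We give a short proof of this theorem from one deterministic inequality, obtained by drawing a tangent line to a concave function.
The inequality has two uses:
1) Comparing a distribution with itself gives the algorithm.
2) Comparing the sample with the population gives convergence, with the exponent $2+2/k$ improved to $2/k$.
The only concentration result needed is Hoeffding's lemma.
Finally, a separate argument shows that the optimal exponent is $\max(2,1/k)$.
\end{abstract}

\section{Introduction}

A predictor with low average loss can still serve some people badly, and an auditor may not know in advance who those people are.
\citet{khani} therefore proposed to examine every group $g$, discounting each according to its size.
For $k\in(0,1]$, their maximum weighted loss discrepancy is
\begin{equation}
\mathrm{MWLD}(w^k)=\sup_g\ \E[g]^k\,\bigl|\E[\ell\mid g=1]-\E[\ell]\bigr|.
\end{equation}
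Their main result \citep[Theorem~1]{khani} says that the plug-in estimator of this quantity (i) can be computed by sorting and (ii) converges at a polynomial rate.

Their proof, the only one we know of, has three stages.
An exchange argument, with a derivative calculation for tied losses, shows that the worst group in the sample is defined by a threshold on the loss.
Underestimation is then bounded by estimating the overall loss, the group loss and the group weight separately, using Hoeffding and Chernoff bounds and the mean value theorem.
Overestimation is bounded by repeating these three estimates uniformly over thresholds, using the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}.

In this work, we replace the three stages with one comparison (Lemma~\ref{lem:main}): any group under one distribution is nearly matched by some \emph{threshold} group under a nearby distribution.
Both (i) and (ii) follow (Theorem~\ref{thm:main}).
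Because the matching group may differ from the original one, we never estimate the loss or the weight of any group.
We need no uniform convergence theorem and no separate argument for ties.
The whole proof is in Appendix~\ref{app:main}.

Next, we determine the optimal dependence on the accuracy (Proposition~\ref{prop:sharp}).
This is a supplement, and the proof of Theorem~\ref{thm:main} does not use it.

\paragraph{Setup.}
We fix a predictor and write $\ell=\ell(z)$ for its loss on individual $z$.
As in \citep{khani}, $\ell$ is measurable and $0\le\ell\le1$.
A \emph{group} is any measurable $\{0,1\}$-valued function $g$ of the individual.
We observe $n$ independent draws from a distribution $\ps$, and $\ph$ is their empirical distribution.
We write $\E_p$ for expectation under a distribution $p$, and $x_+=\max(x,0)$.
From here on, $\pr$ and $\E$ without subscripts refer to the random sample.
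Running times count comparisons and arithmetic operations, including powers, at unit cost.

\section{Loss Discrepancy and Threshold Groups}

We will compare different distributions, so we make the distribution part of the notation.

\begin{definition}[Weighted loss discrepancy]
Fix $k\in(0,1]$. For a distribution $p$ and a group $g$, let
\[
D_p(g)=\E_p[g]^k\,\bigl|\E_p[\ell\mid g=1]-\E_p[\ell]\bigr|,
\]
with $D_p(g)=0$ if $\E_p[g]=0$.
Let $M(p)$ be the supremum of $D_p$ over all groups.
Let $T(p)$ be its supremum over the \emph{threshold groups} $\1[\ell>t]$ and $\1[\ell<t]$, $t\in\mathbb R$.
\end{definition}

Thus $M(\ps)=\mathrm{MWLD}(w^k)$, and $M(\ph)$ is the plug-in estimator.

\paragraph{Distance between distributions.}
Let $S_p(t)=p(\ell>t)$, and define
\[
W(p,q)=\int_0^1|S_p(t)-S_q(t)|\,dt .
\]
This is the Wasserstein distance between the two laws of the loss.
For every $1$-Lipschitz function $f$, taking expectations in $f(\ell)=f(0)+\int_0^1f'(t)\,\1[\ell>t]\,dt$ gives
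\begin{equation}\label{eq:lip}
\bigl|\E_p[f(\ell)]-\E_q[f(\ell)]\bigr|\le W(p,q).
\end{equation}

\section{Estimating MWLD with One Inequality}

We now state the theorem, with explicit constants.

\begin{restatable}{theorem}{MainTheorem}\label{thm:main}
Let $k\in(0,1]$. The estimator $M(\ph)$ can be computed in $O(n\log n)$ time, and for every $\epsilon>0$,
\[
\pr\bigl[\,|M(\ps)-M(\ph)|\ge\epsilon\,\bigr]\le2\exp\bigl(-n\epsilon^{2/k}/2\bigr).
\]
In particular, for $\epsilon,\delta\in(0,\frac12)$, this probability is at most $\delta$ whenever $n\ge4\log(1/\delta)/\epsilon^{2/k}$.
\end{restatable}

\citet{khani} assume $n\ge C\log(1/\delta)/\epsilon^{2+2/k}$.
Since $\epsilon<1$, their theorem follows with $C=4$ for all $k$.

\begin{proof}[Proof sketch]
Under a distribution $q$, the centered loss integrates to at most $T(q)b^{1-k}$ over any threshold group of mass $b$.
This bound is concave in $b$, so we may replace it by a tangent line.
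A linear bound charges a fixed price per unit of mass, and the best group at a fixed price consists of everyone whose centered loss exceeds that price.
That is a threshold group, so the linear bound holds for all groups.
Passing from $q$ to $p$ costs at most $2W(p,q)$ by \eqref{eq:lip}, which leads to
\[
M(p)\le T(q)+\bigl(2W(p,q)\bigr)^k .
\]
For $p=q$ this says $M=T$, which gives the algorithm.
For $\{p,q\}=\{\ps,\ph\}$ it bounds the error by $(2W(\ps,\ph))^k$, and $W(\ps,\ph)$ is an average of binomial deviations.
Appendix~\ref{app:main} gives every step.
\end{proof}

\section{A Closer Look at the Sample Complexity}

There are two obstacles to estimating MWLD.
Estimating a mean takes about $\epsilon^{-2}$ samples.
Also, a group of mass $\epsilon^{1/k}$ can have weighted discrepancy about $\epsilon$, and seeing even one of its members takes about $\epsilon^{-1/k}$ samples.
The next proposition shows that the larger of these two costs is the true one.

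\begin{restatable}{proposition}{SharpRate}\label{prop:sharp}
Let $k\in(0,1]$ and $r=\min(k,\frac12)$.
\begin{enumerate}
\item[(a)] For $\epsilon,\delta\in(0,1)$, if $n\ge2(4/\epsilon)^{1/r}\log(3/\delta)$, then $\pr[\,|M(\ps)-M(\ph)|\ge\epsilon\,]\le\delta$.
\item[(b)] Suppose that $\ell$ attains both $0$ and $1$, and let $0<\epsilon\le\frac1{128}$ and $0<\delta<\frac14$.
Any estimator that has this guarantee for every $\ps$ needs $n\ge\frac1{150}(4\epsilon)^{-1/r}\log\frac1{4\delta}$.
\end{enumerate}
\end{restatable}

\begin{proof}[Proof sketch]
For (a), tangent lines express $M^{1/k}$ as a supremum of weighted integrals of tail probabilities.
We compare the square roots of these integrals, which accounts for the small variance of rare events.
For (b), we test between two distributions supported on two individuals.
The details are in Appendix~\ref{app:sharp}.
\end{proof}

For the weight $\E[g]^{1/2}$, which \citet{khani} connect to loss variance, their bound has order $\epsilon^{-6}$.
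Theorem~\ref{thm:main} gives $\epsilon^{-4}$, and the optimal order is $\epsilon^{-2}$.

\section{Related work}

{\bf Searching over groups.}
We keep two ideas of \citet{khani}: threshold groups should suffice, and small groups can be dismissed because $D_p(g)\le\E_p[g]^k$.
Size-weighted mean differences are also standard scores in subgroup discovery, where \citet{lemmerich} bound them by ordering the target values.
\citet{neill} shows, using convexity, that many scores can be maximized over all subsets by sorting.
\citet{speakman} make a score additive by fixing a parameter, and then keep the records that contribute positively.
Our tangent line is an instance of this known device.
What we add is its use across two distributions, so that it proves convergence as well.

\medskip\noindent
{\bf Concentration of risk measures.}
Bounding an integral over a group by an expected positive part is the idea behind the formula of \citet{rockafellar} for conditional value at risk.
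\citet{prashanth} derive concentration of plug-in estimators from H\"older continuity in the Wasserstein distance, and verify this continuity for conditional value at risk by applying \eqref{eq:lip} to positive parts; see also \citet{leqi}.
We follow their strategy.
It leaves open the continuity of MWLD, which Lemma~\ref{lem:main} proves.
Our tail bound for $W$ is standard, and we include its short proof.

\medskip\noindent
{\bf Distributional robustness.}
\citet{duchi} establish minimax rates for estimating robust risks over Cressie--Read divergence balls.
Their rates show the same transition as Proposition~\ref{prop:sharp}, for a different functional.
Our lower bound, like theirs, uses Le Cam's two-point method.

\section{Conclusion}

We derived both the algorithm and the convergence guarantee for MWLD from one tangent line inequality, and separately found the optimal exponent $\max(2,1/k)$.
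The tangent line needs only that the mass of a group, divided by its weight, be a concave function of the mass.
Is there an equally direct argument for weights that depend on who belongs to the group, as well as on its size?

\appendix

\section{Proof of the Main Theorem}\label{app:main}

Both parts of Theorem~\ref{thm:main} come from the following lemma.

\begin{lemma}\label{lem:main}
For all distributions $p$ and $q$, we have $M(p)\le T(q)+(2W(p,q))^k$.
\end{lemma}

\begin{proof}
Write $\tau=T(q)$ and $\eta=2W(p,q)$.
Fix a group $g$, and let $a=\E_p[g]$.
If $a\le\eta$, then $D_p(g)\le a^k\le\eta^k$, so assume $a>\eta$.
Set $X_p=s(\ell-\E_p[\ell])$ and $X_q=s(\ell-\E_q[\ell])$, with the sign $s=\pm1$ chosen so that $\E_p[gX_p]\ge0$.

Let $u$ be the slope at $a$ of the concave function $x\mapsto\tau x^{1-k}$ on $[0,\infty)$ (the constant $\tau$ if $k=1$).
Consider the threshold group $g'=\1[X_q>u]$, and let $b=\E_q[g']$. Then
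\begin{align*}
a^{1-k}D_p(g)-ua&=\E_p[g\,(X_p-u)]\\
&\le\E_p[(X_p-u)_+]\\
&\le\E_q[(X_q-u)_+]+\eta&&\text{by \eqref{eq:lip}, twice}\\
&=\E_q[g'X_q]-ub+\eta\\
&\le\tau b^{1-k}-ub+\eta&&\text{since $D_q(g')\le\tau$}\\
&\le\tau a^{1-k}-ua+\eta&&\text{by concavity.}
\end{align*}
The first use of \eqref{eq:lip} gives $|X_p-X_q|=|\E_p[\ell]-\E_q[\ell]|\le\eta/2$.
The second applies to $(X_q-u)_+$, a $1$-Lipschitz function of $\ell$.
Cancelling $ua$ and using $a>\eta$, we get $D_p(g)\le\tau+\eta a^{k-1}\le\tau+\eta^k$.
\end{proof}

We also use Hoeffding's lemma \citep{hoeffding}: if $Y$ takes values in $[0,1]$, then $\E[e^{\lambda(Y-\E[Y])}]\le e^{\lambda^2/8}$ for all real $\lambda$.

\MainTheorem*

\begin{proof}
Clearly $T\le M$, so Lemma~\ref{lem:main} with $q=p$ gives $M=T$.

\emph{Computation.}
Sort the sample by loss.
The empty and full groups have discrepancy zero.
The other threshold groups are exactly the prefixes and suffixes obtained by cutting the list between two distinct losses.
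Running sums give all their discrepancies in $O(n)$ time, so computing $M(\ph)=T(\ph)$ takes $O(n\log n)$ time in total.

\emph{Convergence.}
Let $\Delta(t)=S_{\ph}(t)-S_{\ps}(t)$ and $W=W(\ps,\ph)=\int_0^1|\Delta(t)|\,dt$.
Since $M=T$, applying Lemma~\ref{lem:main} in both directions gives
\[
|M(\ps)-M(\ph)|\le(2W)^k.
\]
Each $\Delta(t)$ is an average of $n$ independent centered indicators, so $\E[e^{\pm\lambda\Delta(t)}]\le e^{\lambda^2/(8n)}$ by Hoeffding's lemma.
For $x>0$ and $\lambda=4nx$, the inequalities of Markov and Jensen give
\[
\pr[W\ge x]\le e^{-\lambda x}\int_0^1\E\bigl[e^{\lambda|\Delta(t)|}\bigr]\,dt\le2e^{-\lambda x+\lambda^2/(8n)}=2e^{-2nx^2}.
\]
Taking $x=\epsilon^{1/k}/2$ proves the tail bound.
If $n\ge4\log(1/\delta)/\epsilon^{2/k}$, it is at most $2\delta^2\le\delta$.
\end{proof}

\section{Optimal Sample Complexity}\label{app:sharp}

Let $\kl(x,y)$ be the Kullback--Leibler divergence $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))$, and let
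\[
d(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2 .
\]
This appendix uses three standard facts.
\begin{enumerate}
\item[(F1)] We have $d(x,y)\le\kl(x,y)$, and $\kl(x,y)\le(x-y)^2/(y(1-y))$ for $0<y<1$ \citep[Section~2.4]{tsybakov}.
\item[(F2)] If $\widehat y$ is the mean of $n$ independent $\mathrm{Ber}(y)$ variables, then $\pr[\kl(\widehat y,y)\ge x]\le2e^{-nx}$ for $x>0$. This is \citep[Theorem~1]{hoeffding}, applied to each tail.
\item[(F3)] For distributions $P,Q$ and any event $A$, we have $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. This is the Bretagnolle--Huber inequality \citep[Section~2.4]{tsybakov}.
\end{enumerate}

\SharpRate*

\begin{proof}
(a) For $c\in[0,1]$, define $M(p,c)$ like $M(p)$, with $c$ in place of $\E_p[\ell]$.
It lies in $[0,1]$ and is $1$-Lipschitz in $c$.
The convex function $|m|^{1/k}$ is the supremum of its tangent lines:
\[
|m|^{1/k}=\sup_{s=\pm1,\ 0<v\le1}\ \frac{v^{1/k-1}}{k}\bigl(sm-(1-k)v\bigr),\qquad|m|\le1.
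\]
Substitute $m=\E_p[\ell\mid g=1]-c$, multiply by $\E_p[g]$, and take the supremum over $g$.
Exchanging the suprema gives
\begin{equation}\label{eq:formula}
M(p,c)^{1/k}=\sup_{s,v}\ \frac{v^{1/k-1}}{k}\,\E_p\bigl[\bigl(s(\ell-c)-(1-k)v\bigr)_+\bigr].
\end{equation}

Let $\rho=\int_0^1d(S_{\ph}(t),S_{\ps}(t))\,dt$.
The expectation in \eqref{eq:formula} is the integral of $S_p$ (if $s=1$) or of $1-S_p$ (if $s=-1$) over a subinterval of $[0,1]$ that does not depend on $p$.
By the triangle inequality in $L^2$, its square root changes by at most $\sqrt\rho$ when $\ps$ is replaced by $\ph$. Hence, for all $c$,
\[
\bigl|M(\ps,c)^{1/(2k)}-M(\ph,c)^{1/(2k)}\bigr|\le\sqrt{\rho/k}.
\]
If $k\le\frac12$, then $x\mapsto x^{2k}$ is subadditive, so $|M(\ps,c)-M(\ph,c)|\le(\rho/k)^k\le2\rho^k$.
If $k>\frac12$, this map is $2k$-Lipschitz on $[0,1]$, so the difference is at most $2\sqrt\rho$.
The same triangle inequality applies to $\E_p[\ell]=\int_0^1S_p(t)\,dt$, and gives $|\E_{\ps}[\ell]-\E_{\ph}[\ell]|\le2\sqrt\rho$.
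Changing first the distribution and then $c$, we obtain
\[
|M(\ps)-M(\ph)|\le\min\bigl(1,\ 2\rho^r+2\sqrt\rho\bigr)\le4\rho^r .
\]

For each $t$, (F1) and (F2) give
\[
\E\bigl[e^{n\,d(S_{\ph}(t),S_{\ps}(t))/2}\bigr]\le1+\int_0^\infty\frac n2e^{nx/2}\cdot2e^{-nx}\,dx=3.
\]
By the inequalities of Markov and Jensen, $\pr[\rho\ge x]\le3e^{-nx/2}$.
Taking $x=(\epsilon/4)^{1/r}$ proves (a).

\medskip
(b) Let $p_\theta$ put mass $\theta$ on an individual with loss $1$ and the rest on an individual with loss $0$.
For $0\le\theta\le\frac12$,
\[
M(p_\theta)=\max\bigl\{\theta^k(1-\theta),\ (1-\theta)^k\theta\bigr\}=\theta^k(1-\theta).
\]
If $k\le\frac12$, take $\theta_0=0$ and $\theta_1=(4\epsilon)^{1/k}$.
Then $M(p_{\theta_1})\ge2\epsilon$ and $\kl(\theta_0,\theta_1)=-\log(1-\theta_1)\le2\theta_1$.

If $k>\frac12$, take $\theta_0=\frac18$ and $\theta_1=\frac18+16\epsilon\le\frac14$.
Between these points, $M(p_\theta)$ has derivative $\theta^{k-1}(k(1-\theta)-\theta)\ge\frac18$.
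Also, (F1) gives $\kl(\theta_0,\theta_1)\le\frac{64}{7}(16\epsilon)^2$.

In both cases,
\[
M(p_{\theta_1})-M(p_{\theta_0})\ge2\epsilon
\qquad\text{and}\qquad
\kl(\theta_0,\theta_1)\le150\,(4\epsilon)^{1/r}.
\]
Let $A$ be the event that the estimate is at least the midpoint of the two values of $M$.
The guarantee bounds both $p_{\theta_0}^{\otimes n}(A)$ and $p_{\theta_1}^{\otimes n}(A^c)$ by $\delta$.
So (F3) gives $2\delta\ge\frac12e^{-n\,\kl(\theta_0,\theta_1)}$, which rearranges to (b).
\end{proof}

\end{document}
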